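# The Memory Cost of Covariate Shift in Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how much memory kernel regression needs to keep its minimax rate under covariate shift. The answer depends on when the learner finds out about the test distribution. In the well specified case, if a small unlabelled test sample precedes the training data, memory of the order of the test effective dimension is necessary and sufficient. No importance weights are needed, and the density ratio may be any bounded function. If the test distribution is disclosed only after training, every algorithm can be forced to use polynomially more memory, even when the density ratio is at most 2. For this case, given the training marginal, we find the whole trade-off between samples, memory and risk. If the model is also misspecified, no summary much smaller than the training set retains the rate.

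## 1 Introduction

A predictor is often trained on one population and used on another. Under covariate shift, the two populations have different input distributions and the same conditional law of the output [Shi00]. The usual correction multiplies each training loss by the importance weight $w$, the density ratio of the inputs. For regression in a reproducing kernel Hilbert space (RKHS) with $w\le W$, the statistical picture is clear. Unweighted kernel ridge regression is minimax optimal, up to a logarithm, for well specified models [MPW23], but it can be inconsistent for misspecified ones [GZK+23].

The computational picture is less complete. Without shift, the Nyström method keeps the optimal rate with about as many centres as the effective dimension [RCR15]. Della Vecchia, Mavakala Watusadisi, De Vito and Rosasco [DWDR25] single out memory as the main obstacle to scaling and extend this result to covariate shift. Their number of centres is the *test* effective dimension, and their proof uses the weights both to draw the centres and to fit the model. Without weights, they impose assumptions on the training distribution and obtain a worse dependence on $W$. Later work estimates the weights [MSS26, LFSG26], which requires regularity of $w$. These results concern particular estimators. They leave open whether the savings require knowledge of the test distribution, and what kind of knowledge is enough.

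Existing lower bounds do not settle this. Some count kernel evaluations without shift [CMS15, FWY19]. Memory bounds for one-pass nonparametric regression without shift [ZS21, QL22] are, up to logarithms, the size of the predictor. Stronger trade-offs are known for sparse parametric problems [Sha14, SD15, BGM+16], and we adapt a technique from that literature.

**Contribution.** Let $r$ be the smoothness exponent, and let $\gamma\le\beta\le1$ be the test and training capacity exponents. The value $\beta=1$ is always valid. The minimax rate is $\lambda_n^{2r}$, where
$$\lambda_n=(W/n)^{1/(2r+\gamma)}.$$
We prove that the least memory with which any algorithm attains this rate is as follows, up to logarithmic factors and for $W\le n^{1-c}$ with $c>0$ fixed.

| Information on the test distribution | Well specified | Misspecified |
|---|---|---|
| Weights, before training | $\lambda_n^{-\gamma}$ | $\lambda_n^{-\gamma}$ |
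| Unlabelled sample, before training | $\lambda_n^{-\gamma}$ | rate unattainable |
| Complete, but only after training | $(W/\lambda_n)^{\beta}$ | $n$ |

None of these entries requires knowledge of the training marginal. Unlabelled test inputs do not improve the minimax rate, yet they reduce the necessary memory by a polynomial factor. We also find the minimax risk at every memory size. For the bottom left entry, this finer result assumes a known training marginal.

**Organization.** Sections 2 and 3 set up the problem and the memory model. Section 4 describes two estimators. Section 5 gives the trade-off for a test distribution that is disclosed late. Section 6 shows how unlabelled data replace the weights and treats misspecification. Proofs are in the appendices.

## 2 Background

Let $K$ be a measurable kernel on $\mathcal X$ with separable RKHS $\mathcal H$, and write $K_x=K(x,\cdot)$. Unmarked norms are norms in $\mathcal H$, Euclidean norms or operator norms.

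Let $P$ and $Q$ be the training and test marginals, and $w=dQ/dP$. The common conditional law of $y$ has mean $g^*(x)$. We observe $n\ge3$ independent training examples. For a function $v\ge0$, define
$$\Sigma_v=\mathbb E_P[v(x)K_x\otimes K_x],\qquad \mathcal N_v(\lambda)=\operatorname{tr}\Sigma_v(\Sigma_v+\lambda)^{-1}.$$
Then $\Sigma:=\Sigma_w$ is the test covariance. The test and training effective dimensions are $\mathcal N_w$ and $\mathcal N_1$.

**Assumption 1.** $K(x,x)\le1$, $|y|\le1$ and $w\le W$, where $2\le W\le n$.

**Assumption 2.** The distance $\|f-g^*\|_{L^2(Q)}$ has a minimiser $f_{\mathcal H}$ in $\mathcal H$.

As in [DWDR25], the error of an estimator is $\mathcal E(\hat f)=\|\hat f-f_{\mathcal H}\|_{L^2(Q)}^2$. The model is *well specified* if $g^*=f_{\mathcal H}$ holds $P$-almost everywhere.

We write $L=\log n$. Constants $C$, and those implicit in $O(\cdot)$ and $\lesssim$, depend only on $r,\gamma,\beta$. The symbols $\lessapprox$, $\gtrapprox$ and $\approx$ also hide powers of $L$.

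## 3 Covariate Shift with Bounded Memory

**Definition 1.** A *word* holds either one observed input or $\lceil\log_2 n\rceil$ bits. A learner with *memory* $S\in\{1,\dots,n\}$ reads the examples in order and keeps at most $S$ words from one example to the next. Its update and output rules are arbitrary. They may depend on $K$, the parameters of the problem, the time index and a read-only random seed.

As usual in work on memory and sample trade-offs, only the state carried between examples is charged. All our learners make one pass. The lower bounds also cover several passes.

We distinguish three kinds of learner.

- A *weights-first* learner can evaluate $w$ while it reads.
- A *sample-first* learner reads unlabelled inputs from $Q$ before the training set, within the same memory. It never sees $w$.
- A *late* learner has no access to $Q$ while it reads. Its output may depend on its final state and on $Q$ and $w$.

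Late learners include all methods that use only the training data.

## 4 Estimators on Random Subspaces

### 4.1 Streaming Nyström Regression

Fix $\lambda$ and a function $v:\mathcal X\to[0,W]$. Use the first half of the data to draw centres by approximate leverage scores of $\Sigma_v$, as in Appendix A. Let $\Pi$ be the projection onto their span. On the second half, start from $\theta_0=0$ and iterate
$$\theta_t=\theta_{t-1}-\frac1{2W}\Big[v(x_t)\big(\theta_{t-1}(x_t)-y_t\big)\Pi K_{x_t}+\lambda\theta_{t-1}\Big].\tag{1}$$
The estimator $\hat f^v_\lambda$ is the average of the last $\lfloor n/4\rfloor$ iterates. It combines two standard tools, leverage score sampling [RCCR18] and tail-averaged stochastic gradient descent [JKK+17].

### 4.2 A Multiscale Sketch

The second estimator is meant for smaller budgets. It uses $P$, but not $Q$. Let $\Pi$ be the spectral projection of $\Sigma_W=W\Sigma_1$ onto eigenvalues at least $\lambda$, and put
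$$z=\frac Wn\sum_{i=1}^n y_i\,\Sigma_W^{-1}\Pi K_{x_i}.$$
This running sum may be too large to store, so we sketch it one scale at a time.

Fix integers $m,k,M$, and put $t_*=\max\{\lambda,Wm^{-1/\beta}\}$ and $t_j=2^j\lambda$. Let $\Pi_*$ be the spectral projection for $[t_*,\infty)$, and $\Pi_j$ the one for $[t_j,2t_j)\cap[\lambda,t_*)$. With $z_j=\Pi_jz$, the learner maintains
$$\Pi_*z,\qquad G_jz_j,\qquad G_j'z_j.$$
Here the $G_j,G_j'$ are independent matrices with $m$ rows and independent $N(0,1/m)$ entries.

The seed also supplies $M$ independent points from $P$. Let $\mathcal V$ be the union of the spans of all $k$-tuples of their kernel sections. At the end, the learner computes
$$c_j\in\operatorname*{argmin}_{c\in\Pi_j\mathcal V}\|G_jz_j-G_jc\|,\qquad 
\hat f=\Pi_*z+\sum_j\Big(c_j+G_j'^{*}(G_j'z_j-G_j'c_j)\Big),\tag{2}$$
and clips the values of $\hat f$ to $[-1,1]$. The first step is recovery from a union of subspaces, as in compressed sensing. The second is an unbiased sketch of the remainder, in the manner of [AMS99].

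## 5 Statistical Guarantees

### 5.1 Further Assumptions

We use the source and capacity conditions of [CDV07, DWDR25], with constants normalised to one.

**Assumption 3 (Source condition).** For some $r\in[1/2,1]$, $f_{\mathcal H}=\Sigma^{r-1/2}g$ with $\|g\|\le1$.

**Assumption 4 (Capacity condition).** For some $0<\gamma\le\beta\le1$ and all $t>0$, $\mathcal N_w(t)\le t^{-\gamma}$ and $\mathcal N_1(t)\le t^{-\beta}$.

For $\beta=1$, the condition on $\mathcal N_1$ follows from Assumption 1. Given $K$ and $P$, we call a test marginal and conditional law *admissible* if Assumptions 1–4 hold.

### 5.2 Excess Risk Bounds

Our main result is the complete trade-off for late learners.

**Theorem 1.** *Consider admissible well specified problems, and let*
$$\mathsf R=\min\left\{1,\ \Big(\frac Wn\Big)^{\frac{2r}{2r+\gamma}}+\Big(\frac{W^{1+\beta}}{nS}\Big)^{\frac{2r}{2r+\beta+\gamma}}+\frac{\min\{1,WS^{-1/\beta}\}^{1-\gamma}}{S^{1+(2r-1)/\gamma}}\right\}.\tag{3}$$

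*(a) For every $K$ and $P$, estimator (2) can be tuned to use memory $S$ and to satisfy $\mathbb E\,\mathcal E(\hat f)\lessapprox\mathsf R$ on all such problems.*

*(b) There are $K$ and $P$ such that every one-pass late learner with memory $S$, even one that knows $P$, has $\mathbb E\,\mathcal E(\hat f)\gtrapprox\mathsf R$ on some such problem. For $p$ passes, the same holds with $npS$ in place of $nS$.*

The first term is the statistical error. The third is the cost of describing one predictor that serves every admissible test distribution. The middle term arises during training: the learner must collect weak evidence in many directions without knowing which few will matter. Since (a) never uses $Q$, disclosing $Q$ after training does not improve the worst-case rate.

When enough memory is available, $P$ need not be known.

**Proposition 1.** *Let the problem be admissible, and let $CWL/n\le\lambda\le1$. Suppose that $v:\mathcal X\to[0,W]$ and $\kappa\geq1$ satisfy*
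$$\Sigma+\lambda\preceq\kappa(\Sigma_v+\lambda),\qquad \mathbb E\big[v(x)(y-f_{\mathcal H}(x))K_x\big]=0,\tag{4}$$
*the expectation being over a training example. If $\mathcal N_v(\lambda)\le\bar N$ with $\bar N\ge1$, then $\hat f^v_\lambda$ can be computed with memory $O(L\bar N)$, and*
$$\mathbb E\,\mathcal E(\hat f^v_\lambda)\lesssim\kappa^2\lambda^{2r}+\kappa W\lambda^{-\gamma}/n.$$

**Corollary 1.** *Let $W\le n^{1-c}$ for a fixed $c>0$. In the well specified case, the least memory with which a late learner attains risk $\lessapprox\lambda_n^{2r}$ is $\approx(W/\lambda_n)^\beta$. This holds whether or not $P$ is known, and for any polylogarithmic number of passes.*

Necessity follows from the middle term of (3). For sufficiency, apply Proposition 1 with $v\equiv W$, $\kappa=1$, $\lambda=(CWL/n)^{1/(2r+\gamma)}$ and $\bar N=(W/\lambda)^\beta$.

Section 6 of [DWDR25] assumes $\beta=\gamma$ and observes a worse dependence on $W$ without weights. By Corollary 1, training data alone give the optimal dependence, at the unavoidable price of $W^\gamma$ times more memory. For $\beta>\gamma$, the price is polynomial in $n$ even when $W=2$.

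**Example 1.** Take $W=2$, $r=\gamma=1/2$ and $\beta=1$. Then
$$\mathsf R\asymp n^{-2/3}+(nS)^{-2/5}+S^{-3/2},$$
and the dominant term changes at $S=n^{4/11}$ and at $S=n^{2/3}$. Weighted Nyström regression attains risk $n^{-2/3}$ with about $n^{1/3}$ centres. With that much memory, no late learner does better than about $n^{-1/2}$.

## 6 Unknown Weights

**Well Specified Case.** An unlabelled test sample removes the extra cost. The second condition in (4) holds for every $v$, so we do not need to approximate $w$. It suffices to find some $v\le W$ whose covariance dominates the test covariance and has a small effective dimension.

Put $N=\lambda^{-\gamma}$. From the test sample, Lemma 1 in Appendix A builds a finite-rank operator $F$ such that $B=F+\lambda$ is within a factor 4 of $\Sigma+\lambda$. Define
$$u(x)=B^{-1/2}K_x,\qquad J=\lambda B^{-1},$$
and let $Z_0$ be the projection onto the range of $F$. The operator $Z_t$ will record the test directions that the selected training inputs do not yet cover. With $\eta\asymp1/L$ and $T\asymp WL^2/\lambda$, process the training inputs $x_1,\dots,x_T$ as follows.

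1. Define $E_t=\big\{x:\ \|Z_{t-1}^*u(x)\|^2>\|u(x)\|^2\|Z_{t-1}\|_{\rm HS}^2/(32N)\big\}$.
2. If $x_t\in E_t$, store $(x_t,t)$ with probability $\lambda\|u(x_t)\|^2\le1$. Let $X_t$ be the projection onto $u(x_t)$ if it is stored, and $X_t=0$ otherwise.
3. Put $H_t=\eta(X_t+\lambda J/W)$ and $Z_t=(I-H_t)Z_{t-1}$.

Once $\|Z_t\|_{\rm HS}\le1/4$, stop, and take all later $E_t$ empty and all later $X_t,H_t$ zero. The resulting weight function is
$$v(x)=\frac WT\sum_{t=1}^T\mathbf 1\{x\in E_t\}.\tag{5}$$
It is determined by $F$ and the stored pairs. We then run (1) with this $v$ on the remaining data.

The update is a damped Kaczmarz step [SV09]. Choosing weights by matching moments goes back to kernel mean matching [HSG+06], and spectral reweighting of a stored matrix is studied in [JLM+23]. Rule (5) works in one pass and in infinite dimension.

**Theorem 2.** *There is a sample-first learner with memory $S$ that knows none of $P,Q,w$, reads $O(L/\lambda_n)$ test inputs, and satisfies*
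$$\mathbb E\,\mathcal E(\hat f)\lessapprox\Big(\frac Wn\Big)^{\frac{2r}{2r+\gamma}}+S^{-2r/\gamma}\tag{6}$$
*on every admissible well specified problem. In the worst case, no learner with memory $S$ improves on (6) by more than logarithmic factors, even if it knows $P$, $Q$ and $w$ from the start.*

**Misspecified Case.** Here the weights are indispensable, and they must be available during training if the data are to be compressed.

**Theorem 3.** *Over all kernels, training marginals and admissible problems, the following hold.*

*(a) The minimax risk of weights-first learners with memory $S$ is, up to logarithmic factors, the right side of (6).*

*(b) The minimax risk of late learners with memory $S$ is $\approx\min\{1,(W/S)^{2r/(2r+\gamma)}\}$, for any number of passes.*

*(c) The minimax risk of sample-first learners is at least an absolute constant, for any finite test sample and any memory.*

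By (b), no late learner does substantially better than keeping $S/2$ examples and discarding the rest.

## 7 Conclusions and Future Work

The memory savings of Nyström regression under covariate shift depend on learning about the test distribution before training. For well specified models, unlabelled test inputs are enough. Without them, the training effective dimension governs the cost.

Three limitations remain. The upper bound in Theorem 1 uses $P$, and we do not know the trade-off for unknown $P$ below the threshold of Corollary 1. We have not optimised running time or the scratch space used within an update. Finally, our learners are given $W,r,\gamma,\beta$, and the cost of adapting to these is open.

## A Approximate leverage scores

"With high probability" means with probability $1-O(n^{-4})$. A learner that would exceed its memory stops and outputs zero. We use Lemma 3 of Appendix C with $\delta=n^{-5}$ and $T$ polynomial in $n$, so we can fix its error term at $\ell=CL$.

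The following coarse-to-fine scheme is a streaming form of [RCCR18].

**Lemma 1.** *Let $W\ge1$, $0\le v\le W$ and $n^{-1/\gamma}\le\lambda\le1$. From $O(WL/\lambda)$ inputs drawn from $P$, one can select weighted centres such that, with high probability, $F=\sum_ic_iK_{\tilde x_i}\otimes K_{\tilde x_i}$ satisfies*
$$\tfrac14(\Sigma_v+\lambda)\preceq F+\lambda\preceq4(\Sigma_v+\lambda),\tag{7}$$
*and at most $O(L(1+\mathcal N_v(\lambda)))$ centres are held at any time.*

*Proof.* Descend through the scales $t=2^j\lambda$. At the smallest such scale with $t\ge W$, (7) holds with $F=0$.

Suppose $F$ satisfies (7) at scale $2t$. Then $F+t$ is within a factor 8 of $\Sigma_v+t$. Put $l(x)=v(x)\langle K_x,(F+t)^{-1}K_x\rangle\le W/t$. Read $T=\lceil32\ell W/t\rceil$ new inputs and set $\Lambda=Tt/W$. Keep each input with probability $tl(x)/W$ and give it weight $v(x)/(\Lambda l(x))$.

The resulting operator $F'$ has mean $\Sigma_v$. After conjugation by $(F+t)^{-1/2}$, each of its terms is $1/\Lambda$ times a rank-one projection. Lemma 3 gives
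$$\tfrac12\Sigma_v-\tfrac\ell\Lambda(F+t)\preceq F'\preceq2\Sigma_v+\tfrac\ell\Lambda(F+t).$$
Since $\frac\ell\Lambda(F+t)\preceq\frac14(\Sigma_v+t)$, the operator $F'$ satisfies (7) at scale $t$. This remains true if its weights are rounded up by a factor of at most $3/2$.

The expected number of inputs kept is $\Lambda\operatorname{tr}\Sigma_v(F+t)^{-1}\le8\Lambda\mathcal N_v(\lambda)$. The scalar case of Lemma 3 and a union bound over the scales finish the proof. ∎

If $\Pi$ projects onto the span of the centres and $\Pi^\perp=I-\Pi$, then (7) gives
$$\Pi^\perp(\Sigma_v+\lambda)\Pi^\perp\preceq4\lambda I.\tag{8}$$
Assumption 3 gives $\|f_{\mathcal H}\|\le1$ and $\|(\Sigma+\lambda)^{-1/2}f_{\mathcal H}\|\le\lambda^{r-1}$. Hence any projection that satisfies (8) with $v=w$ obeys
$$\|\Pi^\perp f_{\mathcal H}\|\le2\lambda^{r-1/2},\qquad\|\Sigma^{1/2}\Pi^\perp f_{\mathcal H}\|\le4\lambda^r.\tag{9}$$

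## B Main proofs

Throughout, $f=f_{\mathcal H}$.

### B.1 Proof of Proposition 1

The iterates always satisfy $\|\theta_t\|\le W/\lambda\le n$, so the failure event of Lemma 1 contributes $O(n^{-2})$ to the risk. Condition on its complement. Write $A=\Sigma_v+\lambda$ and $\|h\|_A=\|A^{1/2}h\|$. Let $H=\Pi A\Pi$, acting on the range of $\Pi$. Then $\Pi H^{-1}\Pi\preceq A^{-1}\preceq\kappa(\Sigma+\lambda)^{-1}$.

**Bias.** Put $f_\lambda=H^{-1}\Pi\Sigma_vf=H^{-1}\Pi Af-\lambda H^{-1}\Pi f$. The first term on the right is the $A$-orthogonal projection of $f$ onto the range of $\Pi$. By (8), $\|A^{1/2}\Pi^\perp A^{1/2}\|\le4\lambda$. Therefore
$$\|f-f_\lambda\|_A\le\|\Pi^\perp f\|_A+\lambda\|A^{-1/2}f\|\le5\lambda\|A^{-1/2}f\|.$$
This gives $\|\Sigma^{1/2}(f-f_\lambda)\|\le5\kappa\lambda^r$. Since $A\succeq\lambda I$, it also gives $\|f_\lambda\|\le6$.

**Variance.** Put $\eta=1/(2W)$ and $\phi_t=\Pi K_{x_t}$, and define
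$$A_t=v(x_t)\phi_t\otimes\phi_t+\lambda\Pi,\qquad\zeta_t=v(x_t)y_t\phi_t-A_tf_\lambda.$$
Then $\mathbb EA_t=H$ and $\eta A_t\preceq I$. By (4), $\mathbb E\zeta_t=0$. Since $|y-f_\lambda(x)|\le7$, we have $\mathbb E\,\zeta_t\otimes\zeta_t\preceq49WH$.

Decompose $\theta_t-f_\lambda=b_t+\xi_t$, where $b_0=-f_\lambda$, $\xi_0=0$ and
$$b_t=(I-\eta A_t)b_{t-1},\qquad\xi_t=(I-\eta A_t)\xi_{t-1}+\eta\zeta_t.$$
For the iterates being averaged, $\|b_t\|\le6(1-\eta\lambda)^t\le1/n$.

The vector $\xi_{t-1}$ is centred and independent of example $t$. If its covariance is at most $25I$, then that of $\xi_t$ is at most $25(I-\eta H)+49\eta^2WH\preceq25I$. So this bound holds for all $t$.

Now write $\xi_t=(I-\eta H)\xi_{t-1}+\eta\omega_t$, with $\omega_t=\zeta_t-(A_t-H)\xi_{t-1}$. The $\omega_t$ are martingale differences with covariance at most $49WH+25WH$. The average of the last $k=\lfloor n/4\rfloor$ vectors $\xi_t$ equals $k^{-1}\sum_tD_t\omega_t$, where each $D_t$ is a polynomial in $H$ with $0\preceq D_t\preceq H^{-1}$. Its covariance is thus at most $CWH^{-1}/n$, and its contribution to the risk is at most
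$$\frac{CW}n\operatorname{tr}(\Sigma\Pi H^{-1}\Pi)\le\frac{C\kappa W}{n}\lambda^{-\gamma}.$$

**Precision.** Store $\theta_t$ and the running average in the Gram–Schmidt basis of the centres. The updates are contractions, so rounding each coordinate to $n^{-5}$ has a negligible effect. The numbers $c_iK(\tilde x_i,\tilde x_i)$ in Lemma 1 lie between $n^{-C}$ and $n^C$ and need only constant relative accuracy. Each stored number therefore takes $O(1)$ words. ∎

### B.2 Proof of Theorem 1(a)

Choose
$$\lambda=\max\Big\{\lambda_n,\Big(\frac{W^{1+\beta}}{nS}\Big)^{\frac1{2r+\beta+\gamma}}\Big\},\quad m=\Big\lfloor\frac S{CL}\Big\rfloor,\quad k=\Big\lfloor\frac m{CL}\Big\rfloor,\quad\tau=\Big(\frac{CL}k\Big)^{1/\gamma},$$
and $M=\lceil CWL/\tau\rceil$. If $\lambda>1$ or $k<CL$, then $\mathsf R\gtrapprox1$ and the zero estimator suffices.

The operator $\Sigma_W$ has at most $2\mathcal N_1(t/W)\le2(W/t)^\beta$ eigenvalues in $[t,\infty)$. Thus $\Pi_*$ has rank at most $2m$. There are $O(L)$ blocks, so the learner stores $O(mL)$ numbers.

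**The unsketched estimator.** The vector $z$ has mean $\Pi f$ and covariance at most $\frac Wn\Sigma_W^{-1}\Pi$. Since $\Sigma\preceq\Sigma_W$, the projection $\Pi$ satisfies (8) with $v=w$, and $\Sigma_W^{-1}\Pi\preceq2(\Sigma+\lambda)^{-1}$. By (9),
$$\mathbb E\,\mathcal E(z)\le16\lambda^{2r}+2W\lambda^{-\gamma}/n\le18\lambda^{2r}.$$
For each block, the same covariance bound and $\Pi_j\preceq3t_j(\Sigma+t_j)^{-1}$ give
$$\mathbb E\|z_j-\Pi_jf\|^2\le\frac{2W^{1+\beta}}{nt_j^{1+\beta}},\qquad\operatorname{tr}(\Pi_j\Sigma)\le\min\{1,3t_j^{1-\gamma}\}.\tag{10}$$

**The first sketch.** Apply Lemma 1 to the $M$ seed points, with $v=w$ and scale $\tau$. This step belongs only to the analysis. By (9), with high probability some $f_0\in\mathcal V$, independent of the data, has $\|f-f_0\|^2\le4\tau^{2r-1}$.

Given $z$ and the seed points, the set $z_j-\Pi_j\mathcal V$ lies in a union of $M^k$ subspaces of dimension at most $k+1\le m/16$. On any one of them, the singular values of $G_j$ lie in $[1/2,3/2]$ except with probability $2e^{-m/32}$ [DS01]. Our choices ensure $k\log M\le m/64$ and $m\ge CL$. So, with high probability, for all $j$,
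$$\|z_j-c_j\|\le2\|G_j(z_j-c_j)\|\le2\|G_j(z_j-\Pi_jf_0)\|\le3\|z_j-\Pi_jf_0\|.\tag{11}$$
Because of clipping, the failure events contribute $O(n^{-4})$. Clipping never increases the error.

**The second sketch.** Put $e_j=z_j-c_j$. Before clipping, $\hat f-z=\sum_j(G_j'^*G_j'-I)e_j$. Given everything except the $G_j'$, the summands are independent and centred, with covariances $(\|e_j\|^2\Pi_j+e_j\otimes e_j)/m$. Their contribution to the risk is at most $\frac2m\sum_j\operatorname{tr}(\Pi_j\Sigma)\|e_j\|^2$.

If any block is present, then $t_*=Wm^{-1/\beta}$. By (10), (11) and the orthogonality of the blocks, the expected contribution on the good events is at most
$$\frac Cm\left[\frac{W^{1+\beta}}{n\lambda^{\beta+\gamma}}+\min\{1,Wm^{-1/\beta}\}^{1-\gamma}\tau^{2r-1}\right]\lessapprox\mathsf R.$$

**Precision.** With high probability, all stored sums and all norms $\|G_j\|,\|G_j'\|$ are polynomial in $n$. Rounding to $O(L)$ bits adds at most $n^{-2}$ to the right side of (11) and to the error in evaluating the second formula in (2). ∎

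### B.3 Upper bounds in Theorems 2 and 3

**Proposition 2.** *Let $CWL^2/n\le\lambda\le1$, $\eta=1/(8\ell)$ and $T=\lceil C'WL/(\eta\lambda)\rceil$, with $C'$ a large enough constant. With high probability, the function $v$ in (5) is described by $O(NL^2)$ words and satisfies*
$$\Sigma+\lambda\preceq CL(\Sigma_v+\lambda),\qquad\mathcal N_v(\lambda)\le CNL.$$

*Proof.* Apply Lemma 1 to the test sample, with $Q$ in place of $P$ and constant weight 1, and condition on its success. Put $A=\mathbb E_Q[u\otimes u]$. By (7),
$$A+J\succeq I/4,\qquad\operatorname{tr}A\le4N.$$

**Progress.** Let $\Phi_t=\|Z_t\|_{\rm HS}^2$, so that $\Phi_0=\operatorname{rank}F\le CNL$. Since $0\preceq H_t\preceq I$, every $g\in\mathcal H$ satisfies
$$\|Z_tg\|^2\le\|Z_{t-1}g\|^2-\langle Z_{t-1}g,H_tZ_{t-1}g\rangle.\tag{12}$$
Before stopping, write $Z=Z_{t-1}$. Using $P\ge Q/W$ and then the definition of $E_t$,
$$\mathbb E_{t-1}\operatorname{tr}(Z^*X_tZ)=\lambda\,\mathbb E_P\big[\mathbf 1_{E_t}\|Z^*u\|^2\big]\ge\frac\lambda W\mathbb E_Q\big[\mathbf 1_{E_t}\|Z^*u\|^2\big]\ge\frac\lambda W\Big(\operatorname{tr}(Z^*AZ)-\frac{\Phi_{t-1}}8\Big).$$
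Add the term in $J$ and sum (12) over an orthonormal basis. This gives
$$\mathbb E_{t-1}\Phi_t\le\Big(1-\frac{\eta\lambda}{8W}\Big)\Phi_{t-1}.$$
By Markov's inequality, the procedure stops by time $T$ with high probability.

**Memory.** The sequence $\Phi_t$ is nonincreasing. By (12) and the definition of $E_t$, each stored input multiplies it by at most $1-\eta/(32N)$. The number $m$ of stored inputs is therefore at most $1+32N\log_+(16\Phi_0)/\eta=O(NL^2)$.

**Domination.** Put $\bar H=\sum_tH_t$. We have $Z_0=Z_T+\sum_tH_tZ_{t-1}$. For a unit vector $g$, (12) gives $\sum_t\langle Z_{t-1}g,H_tZ_{t-1}g\rangle\le1$. By Cauchy–Schwarz, for any $h$,
$$\|Z_0h\|=\sup_{\|g\|=1}\langle h,Z_0g\rangle\le\tfrac14\|h\|+\langle h,\bar Hh\rangle^{1/2}.$$
Also $I-Z_0\preceq J$, so $\|(I-Z_0)h\|\le\langle h,Jh\rangle^{1/2}$. Adding the two bounds, rearranging and squaring gives $I\preceq4(\bar H+J)$.

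By (5), the conditional means of the $X_t$ sum to
$$V:=\sum_t\mathbb E_{t-1}X_t=\frac{\lambda T}WB^{-1/2}\Sigma_vB^{-1/2}.$$
With high probability, Lemma 3 gives $\sum_tX_t\preceq2V+\ell I$. Since $4\eta\ell=1/2$,
$$\tfrac12I\preceq8\eta V+4(1+\eta\lambda T/W)J.$$
As $\eta\lambda T/W\asymp L$, conjugating by $B^{1/2}$ gives $B\preceq CL(\Sigma_v+\lambda)$. Together with (7), this is the first inequality.

**Effective dimension.** The scalar case of Lemma 3 gives $\operatorname{tr}V\le2(m+\ell)$ with high probability. Hence
$$\mathcal N_v(\lambda)\le CL\operatorname{tr}(\Sigma_vB^{-1})=CL\frac W{\lambda T}\operatorname{tr}V\le CNL.\qquad∎$$

For Theorem 2, take $\lambda=\max\{(CWL^2/n)^{1/(2r+\gamma)},(CL^2/S)^{1/\gamma}\}$, and output zero if $\lambda>1$. Otherwise $T\le n/2$. Apply Proposition 1 to the remaining examples, which are independent of $v$, with $\kappa=CL$ and $\bar N=CNL$. The memory is $O(NL^2)$, which fits in $S$, and (6) follows.

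For Theorem 3(a), use Proposition 1 with the same $\lambda$ and $v=w$. The second condition in (4) is then the normal equation for $f_{\mathcal H}$. For Theorem 3(b), store $\lfloor S/2\rfloor$ examples, with labels rounded to $\pm1$ without bias. When $w$ is disclosed, apply Proposition 1 to them with $v=w$, or output zero if $S\le CWL$. ∎

### B.4 Lower bounds from sample size and description length

All constructions below have support of size polynomial in $n$. A memory of $S$ words thus holds at most $s=\lceil CSL\rceil$ bits. We bound average risks under priors, so we may fix the seed. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats. A random sign $\sigma$ with mean $\mu$ satisfies
$$\mu^2/2\le\log2-\mathsf H(\sigma)\le\mu^2.\tag{13}$$

**Lemma 2.** *Let $\theta$ be uniform on $\{\pm1\}^D$. If $\mathsf I(\theta;Z)\le D/8$, then any guess of $\theta$ from $Z$ has at least $D/4$ wrong coordinates in expectation.*

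*Proof.* Put $\mu_j=\mathbb E[\theta_j\mid Z]$. By (13) and independence, $\sum_j\mathbb E\mu_j^2\le2\mathsf I(\theta;Z)\le D/4$. Thus $\sum_j\mathbb E|\mu_j|\le D/2$. Coordinate $j$ is wrong with probability at least $(1-\mathbb E|\mu_j|)/2$. ∎

Here and in B.5, take $\mathcal X=\{0,\dots,D\}$ and $K(i,j)=\mathbf 1\{i=j\ne0\}$. Labels are signs with mean $f(j)=a\theta_j$ for $j\geq1$, and $f(0)=0$. Unassigned mass is placed at $0$. We always have $P(0)\ge1/2$, so $w(0)\le2$. Since $q/(q+t)\le(q/t)^\gamma$, and likewise for $\beta$, Assumption 4 holds whenever
$$\sum_{j\ge1}Q(j)^\gamma\le1,\qquad\sum_{j\ge1}P(j)^\beta\le1.\tag{14}$$
A wrong sign of $\hat f(j)$ costs at least $Q(j)a^2$.

**The first term of (3) and (6).** Take $\lambda=\lambda_n$, $D=\lfloor\lambda^{-\gamma}\rfloor$, $Q(j)=\lambda$, $P(j)=\lambda/W$ and $a^2=\lambda^{2r-1+\gamma}/8$, with $\theta$ uniform. Then (14) holds, and $\|g\|^2=\lambda^{1-2r}Da^2\le1$. Comparison with fair labels gives $\mathsf I(\theta;\text{data})\le nD(\lambda/W)a^2=D/8$. By Lemma 2, the risk is at least $\lambda a^2D/4\gtrsim\lambda_n^{2r}$, even if $Q$ is known.

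**The third term of (3).** Put $D=8s$, $t=\min\{1,WD^{-1/\beta}\}$ and $c=4^{-1/\gamma}$. Let $\theta$ be uniform. Let $A$ be an independent uniform subset of $\{1,\dots,D\}$ of size $\lfloor t^{-\gamma}\rfloor\le D$. Set
$$P(j)=\tfrac12D^{-1/\beta},\qquad Q(j)=cD^{-1/\gamma}+ct\,\mathbf 1\{j\in A\},\qquad Da^2=(cD^{-1/\gamma})^{2r-1}.$$
Then (14) holds and $w(j)\le(1+W)/2\le W$. Also $\|g\|\le1$, because $\Sigma\succeq cD^{-1/\gamma}I$.

The final state carries at most $s=D/8$ nats about $\theta$. The set $A$ is independent of the pair formed by $\theta$ and that state, so knowing $A$ does not help to guess any sign. By Lemma 2, at least $|A|/4$ signs in $A$ are wrong on average. The risk is at least
$$cta^2|A|/4\gtrsim t^{1-\gamma}D^{-1-(2r-1)/\gamma}.$$

**The second term of (6).** Use the same construction with $A=\emptyset$. Now $Q$ is fixed and may be given to the learner in advance. The risk is at least $cD^{-1/\gamma}a^2D/4\gtrsim s^{-2r/\gamma}$. This completes Theorems 2 and 3(a).

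None of these arguments depends on the number of passes.

### B.5 The middle term of Theorem 1(b)

We adapt the direct-sum and distributed data processing argument of [BGM+16]. Let $c_0$ be a small absolute constant, and put
$$\lambda=\min\Big\{1,\Big(\frac{c_0W^{1+\beta}}{nps}\Big)^{\frac1{2r+\beta+\gamma}}\Big\},\qquad N=\lambda^{-\gamma},\qquad n_0=W\lambda^{-2r-\gamma}.$$
We show that the risk is $\gtrsim\lambda^{2r}/L^2$. If $n<n_0$, then $\lambda<\lambda_n$ and B.4 applies. Otherwise, split the data into $T\le3n/n_0$ consecutive segments of length at most $n_0$. Then $1\le Tps\le3c_0(W/\lambda)^\beta$. So $D=\lfloor\frac12(W/\lambda)^\beta\rfloor$ satisfies
$$D\ge N/4,\qquad Tps\le12c_0D.\tag{15}$$

**The prior.** Let $P(j)=\lambda/W$. Let the $\theta_j\in\{0,\pm1\}$ be independent and symmetric, each nonzero with probability $\pi=N/(16D)\le1/4$. Put $q=\lceil CL\rceil$ and $a^2=\lambda^{2r-1+\gamma}/q^2$.

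Let $A$ be the support of $\theta$. If $|A|\le N$, set $Q(j)=\lambda\mathbf 1\{j\in A\}$. This problem is admissible, by (14) and because $\|g\|^2=\lambda^{1-2r}a^2|A|\le1$. If $|A|>N$, the training distribution is still defined, and we let the learner guess arbitrary signs.

**Information in the states.** Let $\mathsf T$ list the states at the ends of all segments in all passes. Let $X$ denote all the inputs, and $Y_{kj}$ the labels in segment $k$ whose input is $j$. Given $(X,\theta)$, the $Y_{kj}$ are independent. Hence
$$\sum_{k,j}\mathsf I(Y_{kj};\mathsf T\mid X,\theta)\le\mathsf H(\mathsf T)\le Tps.$$
Since $\Pr(\theta_j=0)\ge1/2$, the quantities $\mathsf I_{kj}=\mathsf I(Y_{kj};\mathsf T\mid X,\theta_{-j},\theta_j=0)$ satisfy
$$\sum_{k,j}\mathsf I_{kj}\le2Tps.\tag{16}$$

**Changing one coordinate in one segment.** Fix $j$ and a sign $\sigma$, and condition on $(X,\theta_{-j})$. For $b\in\{0,1\}^T$, let $\mu_b$ be the law of $\mathsf T$ when the labels in $Y_{kj}$ have mean $b_k\sigma a$. Each event $\{\mathsf T=\tau\}$ is an intersection of conditions on separate segments, and the segments are independent. Thus $\mu_b$ has the product form required by Lemma 4.

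Let $R=\prod_{y\in Y_{kj}}(1+\sigma ay)$, and let $\mathbb E_0$ denote expectation under $b=\mathbf0$. Then $\mu_{e_k}/\mu_{\mathbf0}=\mathbb E_0[R\mid\mathsf T]$. Split $R=R'+R''$ with $R'=\min\{R,e\}$, and put
$$\Delta'=\mathbb E_0[R'\mid\mathsf T]-\mathbb E_0R',\qquad\Delta''=\mathbb E_0[R''\mid\mathsf T]-\mathbb E_0R''.$$
For $x=1+\Delta'+\Delta''$, we have
$$(\sqrt x-1)^2\le\min\{(x-1)^2,|x-1|\}\le4\Delta'^2+2|\Delta''|.$$
By Pinsker's inequality, $\mathbb E_0\Delta'^2$ is at most $e^2/2$ times the information between $Y_{kj}$ and $\mathsf T$. Averaging over $(X,\theta_{-j})$ gives
$$\mathbb E\,h^2(\mu_{\mathbf0},\mu_{e_k})\le2e^2\mathsf I_{kj}+4\,\mathbb E\,\mathbb E_0R''.$$
Now $R''\le e^{1-q}R^q$. Since $qa\le1$, averaging over the inputs gives
$$\mathbb E\,\mathbb E_0R^q\le\Big(1+\frac\lambda W(\cosh(qa)-1)\Big)^{n_0}\le\exp\Big(\frac{n_0\lambda q^2a^2}W\Big)=e.$$
Therefore $\mathbb E\,\mathbb E_0R''\le e^{2-q}$.

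**Conclusion.** Let $\nu_j^\sigma$ be the law of $\mathsf T$ given $(X,\theta_{-j})$ and $\theta_j=\sigma$. By Lemma 4, (15) and (16), for $\sigma=\pm1$,
$$\frac1D\sum_j\mathbb E\,h^2(\nu_j^0,\nu_j^\sigma)\le192e^2c_0+16Te^{2-q}\le\frac1{16},$$
provided $c_0$ is small and the constant in $q$ is large. Total variation is at most $h$. So the total variation distance between $\nu_j^{+1}$ and $\nu_j^{-1}$ is at most $1/2$ on average.

The cases $\theta_j=1$ and $\theta_j=-1$ have the same $A$, and hence the same $Q$ and $w$. The expected number of wrong signs in $A$ is therefore at least $\pi D/4=N/64$. Inadmissible draws account for at most
$$\mathbb E\big[|A|\mathbf 1\{|A|>N\}\big]\le\frac{\mathbb E[|A|(|A|-1)]}{\lfloor N\rfloor}\le\frac N{128}$$
of these. Some admissible problem thus has risk at least $\lambda a^2N/128=\lambda^{2r}/(128q^2)$.

Choosing the construction that corresponds to the largest term of (3) proves Theorem 1(b). ∎

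### B.6 Lower bounds in Theorem 3(b) and (c)

The construction hides $f_{\mathcal H}$ in a weak correlation between the labels and the weights. The information bound follows the tensorisation method used for distributed correlation estimation [HLPS19]. Put
$$\lambda=\min\{1,(W/s)^{1/(2r+\gamma)}\},\quad D=\lfloor\lambda^{-\gamma}\rfloor,\quad a=\lambda^r/10,\quad k=\lfloor W/2\rfloor,\quad B=\lceil32D/a^2\rceil.$$
Let $P$ be uniform on the points $(j,b,i,\sigma)\in[D]\times[B]\times[k]\times\{\pm1\}$. The kernel equals $\lambda D\le1$ on pairs with the same $j$, and zero otherwise. Call $t=(j,b)$ a *group*. The label at $(t,i,\sigma)$ is $\sigma\epsilon_{t,i}$, for a table $\epsilon$ of independent uniform signs.

Independently of $\epsilon$ and of each other, draw $\theta\in\{\pm1\}^D$ and indices $i_t\in[k]$ uniformly. Given all these, draw independent signs $\sigma_t$ with means $a\theta_j\epsilon_{t,i_t}$. Let $Q$ be uniform on the points $(t,i_t,\sigma_t)$. Then $w\le2k\le W$. Both covariances equal $\lambda I_D$, so Assumption 4 holds.

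On the points with first coordinate $j$, the function $f_{\mathcal H}$ equals $\bar y_j=B^{-1}\sum_b\sigma_t\epsilon_{t,i_t}$. By Chebyshev's inequality, the event
$$E=\{|\bar y_j-a\theta_j|\le a/2\text{ for all }j\}$$
has probability at least $7/8$. On $E$, we have $\|g\|^2=\lambda^{-2r}\|f_{\mathcal H}\|_{L^2(Q)}^2\le1$, so the problem is admissible.

Let $\mathsf M$ be the final state. The pair $(\mathsf M,\epsilon)$ is independent of $(\theta,\mathbf i)$, where $\mathbf i=(i_t)$. Order the groups and put $\mu_{t,i}=\mathbb E[\epsilon_{t,i}\mid\mathsf M,\epsilon_{<t}]$. Given $(\theta,\mathbf i,\mathsf M,\sigma_{<t},\epsilon_{<t})$, the sign $\sigma_t$ has mean $a\theta_j\mu_{t,i_t}$. The chain rule and the two sides of (13) give
$$\begin{aligned}
\mathsf I(\theta;\mathsf M,Q)&\le\sum_t\big[\log2-\mathsf H(\sigma_t\mid\theta,\mathbf i,\mathsf M,\sigma_{<t},\epsilon_{<t})\big]\le\frac{a^2}k\sum_{t,i}\mathbb E\mu_{t,i}^2\\
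&\le\frac{2a^2}k\sum_{t,i}\mathsf I(\epsilon_{t,i};\mathsf M\mid\epsilon_{<t})\le\frac{2a^2s}k\le\frac D8.
\end{aligned}$$
The last step uses $k\ge W/3$, $s\le W\lambda^{-2r-\gamma}$ and $D\ge\lambda^{-\gamma}/2$.

Guess $\theta_j$ by the sign of the $Q$-mean of $\hat f$ over the points with first coordinate $j$. By Lemma 2, at least $D/4$ guesses are wrong on average, and the complement of $E$ accounts for at most $D/8$. On $E$, each wrong guess costs at least $a^2/(4D)$. Some admissible problem therefore has risk at least $a^2/32\gtrsim\lambda^{2r}$. This proves (b).

For (c), take $\lambda=1$ and let $B\to\infty$. With probability tending to one, no group appears in both the training sample and the test sample. On that event, the observations are independent of $\theta$. The guess is then wrong with probability tending to $1/2$, and the same argument bounds the risk below by a constant. ∎

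## C Known results

The first result is the adapted matrix Chernoff bound [Tro11], made dimension-free by the device of [Min17]. We include a proof of the form we use.

**Lemma 3.** *Let $X_1,\dots,X_T$ be adapted operators of rank at most one on a separable Hilbert space, with $0\preceq X_t\preceq I$. Put $V=\sum_t\mathbb E_{t-1}X_t$. If $\ell\ge C\log(2T/\delta)$, then with probability at least $1-\delta$,*
$$\tfrac12V-\ell I\preceq\sum_tX_t\preceq2V+\ell I.$$

*Proof.* For self-adjoint trace-class $Y$, put $\Psi(Y)=\operatorname{tr}(e^Y-I)$. Convexity and the Golden–Thompson inequality give
$$\Psi(Y)+\operatorname{tr}(e^YX)\le\Psi(Y+X)\le\Psi(Y)+\operatorname{tr}\big(e^Y(e^X-I)\big).$$
Both bounds extend from matrices by continuity in trace norm.

Let $V_t=\mathbb E_{t-1}X_t$, $Y_t=\sum_{i\le t}(X_i-2V_i)$ and $Y'=Y_{t-1}-2V_t$. Since $e^{X_t}-I\preceq2X_t$,
$$\mathbb E_{t-1}\Psi(Y_t)\le\Psi(Y')+2\operatorname{tr}(e^{Y'}V_t)\le\Psi(Y_{t-1}).$$
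Thus $\mathbb E\operatorname{tr}(e^{Y_T}-I-Y_T)\le2T$. The function $e^x-1-x$ is nonnegative, so Markov's inequality bounds the top eigenvalue of $Y_T$. For the lower bound, use $Y_t=\sum_{i\le t}(V_i/2-X_i)$ and $e^{-X_t}-I\preceq-X_t/2$. ∎

The second result is due to Jayram [Jay09], in the form used in [BGM+16]. Write $h^2(\mu,\nu)=\sum_\tau(\sqrt{\mu(\tau)}-\sqrt{\nu(\tau)})^2$, and let $e_k$ be the $k$-th unit vector.

**Lemma 4.** *Let $\mu_b$, for $b\in\{0,1\}^T$, be distributions on a finite set of the form $\mu_b(\tau)=\prod_kq_{k,\tau}(b_k)$. Then*
$$h^2(\mu_{\mathbf0},\mu_{\mathbf1})\le4\sum_kh^2(\mu_{\mathbf0},\mu_{e_k}).$$

*Proof.* Pad $T$ to a power of two. The product form gives $h(\mu_{e_k},\mu_{e_l})=h(\mu_{\mathbf0},\mu_{e_k+e_l})$ for $k\ne l$. Since $h$ is a Euclidean distance,
$$\sum_{k<l}h^2(\mu_{e_k},\mu_{e_l})\le T\sum_kh^2(\mu_{\mathbf0},\mu_{e_k}).$$
Averaging over perfect matchings, we can merge the coordinates in pairs while increasing $\sum_kh^2(\mu_{\mathbf0},\mu_{e_k})$ by a factor of at most $T/(T-1)$. Repeat until one coordinate remains, and use $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎
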